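\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\title{Sharp Thresholds and Exact Dynamics for Distortions\\ in High-Dimensional Guided Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifier-free guidance (CFG) does not sample the conditional distribution from which it is built. For mixtures of $M$ Gaussians in dimension $d$, Ventura, Achilli, Ambrogioni and Lucibello argued heuristically that the resulting distortions vanish when $M$ is sub-exponential in $d$ and persist when it is exponential. We give a rigorous and sharper theory of their model. At the level of distributions the threshold is much lower: for a constant guidance level $w>-1/2$, $w\neq0$, the total variation distance from the target vanishes if and only if $\log M=o(\sqrt d)$, and we compute the whole crossover. For exponentially many classes we prove that an explicit three-phase mean-field process is asymptotically exact for every bounded schedule that meets a stability condition. All non-negative schedules meet it. Negative guidance leads into a condensed phase, where a wrong class can capture the trajectory. For constant $w$, the mean-field dynamics is exact at all class densities and mode variances if and only if $w\ge-1/4$.
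\end{abstract}

\section{Introduction}

Diffusion models generate data by reversing a noising process \cite{song}. When a prompt or a label is given, the reverse drift is usually extrapolated away from the unconditional score, a method known as classifier-free guidance \cite{ho}. Samples then follow the prompt more closely, at the price of a shifted mean and a smaller variance. Whether these effects survive in high dimension depends on the number of competing classes. We determine this dependence for Gaussian mixtures with exact scores.

\subsection{Related Works}

\textbf{Rigorous works in fixed dimension.}
The deformation of simple mixtures under guidance is analyzed in \cite{bradley,chid,wu}. Pfrommer et al.\ \cite{pfrommer} obtain exact guided densities when the unconditional model is a single Gaussian. For general data, Li and Jiao \cite{li} and Azangulov et al.\ \cite{azan} show that guidance raises the classifier probability. We use the It\^o formula for its logarithm from \cite[Lemma 1]{azan}, where the special role of $w=-1/2$ already appears. The Kullback--Leibler bound of \cite{azan} is of order $\log M$ in our setting, so it does not tell when distortions vanish.

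\textbf{Statistical physics in large dimension.}
The Random Energy Model (REM) \cite{derrida} describes associative memories with exponentially many patterns \cite{luci} and the collapse of unguided diffusion \cite{biroli,hunt}. Pavasovic et al.\ \cite{pava} found that CFG distortions disappear as $d\to\infty$ for a fixed number of classes. The closest work to ours is that of Ventura et al.\ \cite{ventura}, from which we take the model, the estimators and the REM picture of the guided drift. Their Results 1 and 2 state the sub-exponential/exponential dichotomy. They are derived by averaging the potential over the centroids and assuming that the REM does not condense before the target class takes over. An asymptotically exact theory is listed there as an open problem. The difficulty is that the guided trajectory depends on the centroids being averaged and, unlike the unguided one, has no explicit marginals.

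\subsection{Our contributions}

\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item We locate the onset of distortions in total variation at $\log M\asymp\sqrt d$, with the exact profile, for any nearly orthogonal centroids (Result \ref{res:sub}). For $\sqrt d\ll\log M\ll d$ the estimators of \cite{ventura} vanish, yet one sample suffices to tell CFG from its target.
\item For exponentially many classes we prove an exact mean-field theory, together with a converse showing where it breaks down (Result \ref{res:exp}). For constant $w>0$ this turns the heuristic dichotomy of \cite{ventura} into a theorem, with closed formulas (Result \ref{res:pos}).
\item We show that the condensed phase does occur under negative guidance, and that $w=-1/4$ is the sharp limit of validity of the mean-field dynamics (Result \ref{res:sign}).
\end{enumerate}
All proofs are in the Appendices.

\section{Guided Diffusion on a Gaussian Mixture}

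The data distribution and the target class are
\[
p_0=\frac1M\sum_{\mu=1}^M\mathcal N(\bc^\mu,\sigma^2I_d),\qquad p_0(\cdot|\bc)=\mathcal N(\bc,\sigma^2I_d),\qquad \bc=\bc^1,
\]
with $M\ge2$, fixed $\sigma>0$, and independent centroids $\bc^\mu\sim\mathcal N(0,I_d)$ unless stated otherwise. The forward process adds Gaussian noise of variance $t$. CFG runs the reverse SDE with the score $(1+w)\nabla\log p_t(\cdot|\bc)-w\nabla\log p_t$, starting from $\mathcal N(0,t_{\max}I_d)$. As in \cite{ventura}, we let $t_{\max}\to\infty$ first.

We use the variables of stochastic localization \cite{montanari}: the time $s=1/(\sigma^2+t)$, which increases from $0$ to $S=\sigma^{-2}$, and $\bz_s=s\,\bx_t$. The class posterior and its mean are
\[
\pi_\mu=e^{L_\mu-F},\qquad L_\mu=\bz_s\cdot\bc^\mu-\tfrac s2\|\bc^\mu\|^2,\qquad F=\log\sum_\mu e^{L_\mu},\qquad \mm=\sum_\mu\pi_\mu\bc^\mu .
\]
Since $\nabla\log p_t(\bx)=s(\mm-\bx)$, the sampler becomes
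\begin{equation}\label{eq:sde}
\dd\bz_s=\bb_s\,\dd s+\dd\bB_s,\qquad \bb=\bc+w(\bc-\mm),\qquad \bz_0=0,\qquad \bx_0=\sigma^2\bz_S,
\end{equation}
where $\bB$ is a standard Brownian motion. The level $w$ is a constant or a bounded measurable schedule $w(s)$, and does not depend on $d$. From $\dd e^{L_\mu}=e^{L_\mu}\bc^\mu\cdot\dd\bz$ we get
\begin{equation}\label{eq:ito}
\dd F=\mm\cdot\dd\bz-\tfrac12\|\mm\|^2\dd s=\big[(1+w)\,\mm\cdot\bc-(w+\tfrac12)\|\mm\|^2\big]\dd s+\mm\cdot\dd\bB .
\end{equation}

\section{Distortions and the Number of Classes}

Let $\tilde p_0$ be the law of $\bx_0$ given the centroids. We compare it with the target in total variation (TV), and through the finite-$d$ versions of the estimators of \cite{ventura},
\[
\delta_\mu=\frac{\bc\cdot(\E_{\tilde p_0}\bx_0-\bc)}d,\qquad \delta_{\sigma^2}=\frac{\operatorname{tr}\operatorname{Cov}_{\tilde p_0}(\bx_0)}{d\sigma^2}-1 .
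\]

\subsection{The Mean-Field Process}

At a fixed point $\bz$ with $\|\bz\|^2=qd$, the energies $L_\nu$, $\nu\ge2$, form a REM. Its cumulant generating function and rate function are
\[
\zeta(\lambda)=\frac1d\log\E e^{\lambda L_\nu}=\frac{\lambda^2q}{2(1+\lambda s)}-\frac12\log(1+\lambda s),\qquad I(\lambda)=\lambda\zeta'(\lambda)-\zeta(\lambda).
\]
For $\log M\sim\beta d$ its free energy is
\begin{equation}\label{eq:phi}
\phi(s,q)=\min_{0<\lambda\le1}\frac{\beta+\zeta(\lambda)}\lambda .
\end{equation}
The minimizer $\lambda(s,q)$ is the largest $\lambda\le1$ with $I(\lambda)\le\beta$. We put $V=1/(1+\lambda s)$ and $\kappa=\lambda V$. Tilting the law of a centroid by $e^{\lambda L_\nu}$ gives $\mathcal N(\kappa\bz,VI_d)$, which suggests replacing $\mm$ by $\kappa\bz$ until the target class dominates.

We therefore \emph{define} the mean-field process by
\begin{gather}
\dd\bar\bz_s=\big[\bc+w\chi(\bc-\bar\kappa\bar\bz_s)\big]\dd s+\dd\bB_s,\qquad\bar\bz_0=0,\notag\\
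a'=1+w\chi(1-\bar\kappa a),\qquad v'=1-2w\chi\bar\kappa v,\qquad a_0=v_0=0.\label{eq:ode}
\end{gather}
Barred scalars are evaluated at $(s,\bar q_s)$ with $\bar q=a^2+v$, and $\chi=\mathbf 1_{s<s_*}$. The \emph{speciation time} $s_*$ is the first zero in $[0,S]$ of the gap
\[
\bar G_s=\phi(s,\bar q_s)-(a_s-s/2),\qquad \bar G_0=\beta,
\]
with $s_*=\infty$ if there is none. Given the centroids, $\bar\bz_s\sim\mathcal N(a_s\bc,v_sI_d)$. In the terminology of \cite{ventura}, the process is \emph{guided} when $s<s_*$ and $\bar\lambda=1$, \emph{condensed} when $s<s_*$ and $\bar\lambda<1$, and \emph{conditional} when $s\ge s_*$.

\subsection{Sub-exponentially Many Classes}

Here the centroids may be any deterministic vectors with
\begin{equation}\label{eq:orth}
\log M=o(d),\qquad \max_{\mu,\nu}\big|\bc^\mu\cdot\bc^\nu/d-\mathbf 1_{\mu=\nu}\big|\to0 .
\end{equation}
Gaussian centroids with $\log M=o(d)$ satisfy \eqref{eq:orth} in probability, by Bernstein's inequality and a union bound. For them the conclusions below hold in probability.

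We will show that, for large $M$, guidance switches itself off at $s\approx g(w)\log M/d$, where
\begin{equation}\label{eq:g}
g(w)=\begin{cases}2/(1+2w),&w\ge0,\\ 2/(1+w)^2,&-1/3\le w\le0,\\ 1/\big(2|w|(1+2w)\big),&-1/2<w\le-1/3.\end{cases}
\end{equation}
The three branches correspond to the target overtaking an uncondensed REM, a condensed REM, and a wrong class that has run ahead of the REM. By that time the sample has been displaced by a distance of order $\log M/\sqrt d$. The estimator $\delta_\mu$ compares this distance with $\sqrt d$, whereas a statistical test compares it with $\sigma$. Let $\Phi$ be the standard normal distribution function.

\begin{result}[Distortions appear at $\log M\asymp\sqrt d$]\label{res:sub}
Assume \eqref{eq:orth} and let $w$ be constant.

(a) If $w>-1/2$, then $\delta_\mu,\delta_{\sigma^2}\to0$ and
\[
\mathrm{TV}\big(\tilde p_0,\,p_0(\cdot|\bc)\big)=2\Phi\Big(\frac{\sigma|w|\,g(w)\log M}{2\sqrt d}\Big)-1+o(1).
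\]
For $w\ne0$ the distance thus tends to $0$ if and only if $\log M=o(\sqrt d)$, and to $1$ if and only if $\log M/\sqrt d\to\infty$. If $M\to\infty$, then $\delta_\mu=(1+o(1))\,\sigma^2w\,g(w)\log M/d$.

(b) If $w<-1/2$ and $M\to\infty$, then $\delta_\mu\to w$.
\end{result}

\subsection{Exponentially Many Classes}

The mean-field process ignores the action of a single centroid on the trajectory. This action can matter only when one class carries a macroscopic weight, that is, at the times in
\[
\mathcal C=\{s\in[0,S]:\ s\le s_*,\ \bar I(1)\ge\beta\}\ \cup\ \big(\{s_*\}\cap[0,S]\big).
\]
Our main estimate shows that, for a wrong class $\nu$ at the top of the REM, $L_\nu/d-\phi$ drifts at rate $-V(\lambda/2+w\pi_\nu)$. Fresh noise makes the class lose its lead, while negative guidance reinforces it. We call a schedule \emph{stable} if, for some $\gamma>0$,
\begin{equation}\label{eq:stable}
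\bar\lambda_s+2w(s)\ge\gamma\quad\text{on a neighborhood of $\mathcal C$ in $[0,S]$.}
\end{equation}
This is a condition on the two-dimensional ODE \eqref{eq:ode} alone.

\begin{result}[Exact Dynamics in the Exponential Regime]\label{res:exp}
Let $\log M/d\to\beta\in(0,\infty)$.

(a) If the schedule is stable, then $\sup_{s\le S}\|\bz_s-\bar\bz_s\|/\sqrt d\to0$ in probability. Moreover, in probability over the centroids,
\[
d^{-1/2}\,W_2\big(\tilde p_0,\ \mathcal N(\sigma^2a_S\bc,\ \sigma^4v_SI_d)\big)\to0,\qquad \delta_\mu\to\sigma^2a_S-1,\qquad\delta_{\sigma^2}\to\sigma^2v_S-1,
\]
where $W_2$ is the quadratic Wasserstein distance.

(b) If $\bar\lambda<\min(1,-2w)$ on an interval of positive length in $[0,S]\cap[0,s_*)$, then for some $\varepsilon>0$ we have $\sup_{s\le S}\|\bz_s-\bar\bz_s\|\ge\varepsilon\sqrt d$ with probability tending to one.
\end{result}

For a constant positive level the ODE can be solved explicitly.

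\begin{result}[Distortions under Constant Positive Guidance]\label{res:pos}
Let $\log M/d\to\beta\in(0,\infty)$ and let $w>0$ be constant. Put $Y=\min(Y_*,1+\sigma^{-2})$, where $Y_*>1$ is the root of
\begin{equation}\label{eq:Y}
\log Y_*+\frac{2w}{1+2w}\big(1-Y_*^{-1-2w}\big)=2\beta .
\end{equation}
The condensed phase is not visited and, in probability,
\[
\delta_\mu\to\sigma^2\big(1-Y^{-w}\big)>0,\qquad \delta_{\sigma^2}\to\sigma^2\Big(\frac{Y-Y^{-2w}}{1+2w}-Y+1\Big)<0 .
\]
The limit of $\delta_\mu$ is strictly increasing in $w$.
\end{result}

This confirms the two-phase scenario of \cite{ventura} for constant $w>0$. It also shows that the maximum of $\delta_\mu$ at finite $w$ predicted there is absent in the limit $d\to\infty$.

\section{Evaluating Guidance Schedules}

A negative-guidance window is proposed in \cite{ventura} as a way to restore diversity, and is analyzed there at large $\beta$. For a fixed bounded schedule and fixed $\sigma$, the functions $a,v$ are bounded uniformly in $\beta$. The set $\mathcal C$ is then empty for large $\beta$, so Result \ref{res:exp} justifies calculations of that kind. At general $\beta$ the sign and size of $w$ matter.

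\begin{result}[Negative Guidance and the Threshold $-1/4$]\label{res:sign}
Let $\log M/d\to\beta\in(0,\infty)$.

(a) Every bounded schedule $w\ge0$ is stable. Unless it vanishes almost everywhere on $[0,\min(s_*,S)]$, the limit of $\delta_\mu$ is positive and that of $\delta_{\sigma^2}$ is negative.

(b) For constant $w<0$, if $s_*\le S$ then the mean-field process visits the condensed phase.

(c) Every schedule with values in $[-1/4,0]$ is stable.

(d) For constant $w<-1/4$, the hypothesis of Result \ref{res:exp}(b) holds if $\beta$ is large enough and $\sigma$ is then small enough.

Hence, for constant $w$, the process $\bar\bz$ tracks CFG within $o(\sqrt d)$ for all $\beta$ and $\sigma$ if and only if $w\ge-1/4$.
\end{result}

\section{Conclusions}

The number of classes enters guided diffusion at two scales. The sampled law separates from its target at $\log M\asymp\sqrt d$. The distortion per coordinate becomes macroscopic at $\log M\asymp d$, where two scalar equations give it exactly for every stable schedule.

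\textbf{Limitations \& Future Work.}
We treat exact scores, the stochastic sampler and bounded schedules. The linear schedule of \cite{ventura} is therefore covered only after capping it. In the exponential regime we do not describe the dynamics after stability is lost, and Result \ref{res:exp}(b) concerns the trajectory, not its endpoint. The marginal cases between the two parts of Result \ref{res:exp}, and the value $w=-1/2$ in Result \ref{res:sub}, are not treated.

\begin{thebibliography}{99}\small
\bibitem{azan} I. Azangulov, P. Potaptchik, Q. Li, E. Aamari, G. Deligiannidis, J. Rousseau. Adaptive diffusion guidance via stochastic optimal control. arXiv:2505.19367.
\bibitem{bag} G. Ben Arous, A. Guionnet. Large deviations for Langevin spin glass dynamics. \emph{Probab. Theory Related Fields} 102, 1995.
\bibitem{biroli} G. Biroli, T. Bonnaire, V. De Bortoli, M. M\'ezard. Dynamical regimes of diffusion models. arXiv:2402.18491.
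\bibitem{bradley} A. Bradley, P. Nakkiran. Classifier-free guidance is a predictor-corrector. arXiv:2408.09000.
\bibitem{chid} M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, J. Lu. What does guidance do? A fine-grained analysis in a simple setting. \emph{NeurIPS}, 2024.
\bibitem{derrida} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24, 1981.
\bibitem{frieze} A. Frieze. On the independence number of random graphs. \emph{Discrete Math.} 81, 1990.
\bibitem{ho} J. Ho, T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598.
\bibitem{hunt} H. Hunt, M. Kamb, S. Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041.
\bibitem{ingster} Y. Ingster, I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{li} G. Li, Y. Jiao. Provable efficiency of guidance in diffusion models for general data distribution. arXiv:2505.01382.
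\bibitem{luci} C. Lucibello, M. M\'ezard. The exponential capacity of dense associative memories. arXiv:2304.14964.
\bibitem{mpv} M. M\'ezard, G. Parisi, M. Virasoro. \emph{Spin Glass Theory and Beyond}. World Scientific, 1987.
\bibitem{montanari} A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
\bibitem{pava} K. Lehman Pavasovic, J. Verbeek, G. Biroli, M. M\'ezard. Classifier-free guidance: from high-dimensional analysis to generalized guidance forms. arXiv:2502.07849.
\bibitem{pfrommer} D. Pfrommer, C. Yuan, F. Permenter, A. Jadbabaie. Understanding mode collapse in diffusion models under classifier-free guidance. arXiv:2611.33719.
\bibitem{song} Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{ventura} E. Ventura, B. Achilli, L. Ambrogioni, C. Lucibello. Emergence of distortions in high-dimensional guided diffusion models. arXiv:2602.00716.
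\bibitem{wu} Y. Wu, M. Chen, Z. Li, M. Wang, Y. Wei. Theoretical insights for diffusion guidance: a case study for Gaussian mixture models. arXiv:2403.01639.
\end{thebibliography}

\appendix
\section*{Appendices}

We write ``whp'' for ``with probability tending to one as $d\to\infty$''. Random $o(1)$ terms tend to zero in probability, uniformly over the times and classes under discussion. The constant $C$ may change from line to line.

\section{The Sub-exponential Regime: Proof of Result \ref{res:sub}}

Put $n=\log M$. Let $\mm'$ be the posterior mean with class $1$ deleted, and $\Delta=\bc-\mm'$. Then $\bc-\mm=(1-\pi_1)\Delta$. By \eqref{eq:orth}, $\bc\cdot\Delta=(1+o(1))d$ and $d/2\le\|\Delta\|^2\le3d$ for large $d$, deterministically. Therefore
\begin{equation}\label{eq:H}
\bz_S=S\bc+\bB_S+\mathbf H_S,\qquad \mathbf H_s=w\int_0^s(1-\pi_1)\Delta,\qquad \delta_\mu=(1+o(1))\,\sigma^2w\,\E\Theta,
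\end{equation}
where $\Theta=\int_0^S(1-\pi_1)\,\dd s$.

\subsection{Martingale Bounds}

By \eqref{eq:ito}, $\dd\log\pi_1=(\bc-\mm)\cdot\dd\bB+(w+\frac12)\|\bc-\mm\|^2\dd s$, which is the identity of \cite{azan}. If $w<-1/2$, it follows that $\pi_1^{|1+2w|}$ is a bounded martingale with mean $M^{-|1+2w|}$. For $M\to\infty$ this gives $\E\Theta\to S$, proving (b).

From now on $w>-1/2$, and $\alpha=\min(1,1+2w)$. The log-odds $\Lambda=\log\frac{\pi_1}{1-\pi_1}$ satisfy
\[
\dd\Lambda=\Delta\cdot\dd\bB+\big[\tfrac12+w(1-\pi_1)\big]\|\Delta\|^2\dd s .
\]
The drift is at least $\alpha\|\Delta\|^2/2$, so $\exp(-\alpha\Lambda_s/2+\alpha^2sd/16)$ is a supermartingale. Since $1-\pi_1\le e^{-\alpha\Lambda/2}$, for every stopping time $\tau$,
\begin{equation}\label{eq:absorb}
\E[1-\pi_1(s)\mid\mathcal F_\tau]\le\exp\big(-\alpha\Lambda_\tau/2-\alpha^2(s-\tau)d/16\big)\quad\text{on }\{\tau\le s\}.
\end{equation}
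As $\Lambda_0\ge-n$, in particular
\begin{equation}\label{eq:tail}
\E[1-\pi_1(s)]\le\min\big(1,\ e^{\alpha n/2-\alpha^2sd/16}\big).
\end{equation}
Thus $\E\Theta\le Cn/d$ and $\E\|\mathbf H_S\|^2\le Cn=o(d)$. Hence $\delta_\mu,\delta_{\sigma^2}\to0$.

\subsection{The Speciation Time}

In this subsection $M\to\infty$, and we use the time $r=sd/n\in[0,R]$ for a fixed $R>g(w)$. Put
\[
y_\mu(r)=\frac{\bc^\mu\cdot\bB_{nr/d}}n,\qquad A_\mu(r)=\int_0^r\pi_\mu\,\dd r',\qquad e_\mu=\frac{L_\mu}n+\frac r2,\qquad \hat f=\frac Fn+\frac r2 .
\]
Then $\pi_\mu=e^{n(e_\mu-\hat f)}$, and \eqref{eq:sde} and \eqref{eq:orth} give
\begin{equation}\label{eq:e}
e_\mu(r)=y_\mu(r)+(1+w)r\,\mathbf 1_{\mu=1}-wA_\mu(r)+o(1).
\end{equation}
The $y_\mu$ are Brownian motions with variance $(1+o(1))r/n$ and pairwise correlations $o(1)$. Let $f(r)=1+r/2$ for $r\le2$ and $f(r)=\sqrt{2r}$ for $r\ge2$.

\begin{lemma}\label{lem:field}
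Fix $\eta\in(0,1/2]$ and $k\in\mathbb N$. The following hold whp on $[0,R]$, with $C$ independent of $\eta$.

(i) $|y_\mu(r)-y_\mu(r')|\le C\sqrt\eta$ for all $\mu$ and $|r-r'|\le\eta$.

(ii) $\frac1n\log\sum_\mu e^{ny_\mu(r)}=f(r)+o(1)$, also after any $k$ terms are deleted.

(iii) At most $M^{C\eta}$ of the $y_\mu$ ever reach $f-\eta$. If $y_\mu(r_0)\ge f(r_0)-\eta$, then $y_\mu(r)\le y_\mu(r_0)+C\sqrt\eta$ for all $r\ge r_0$.
\end{lemma}

\begin{proof}
Part (i) follows from the reflection principle and a union bound. Applied with an arbitrarily fine mesh, it reduces (ii) and (iii) to finitely many positive times.

For the upper bound in (ii), take $\lambda=\min(1,\sqrt{2/r})$, use $\sum e^{ny_\mu}\le(\sum e^{\lambda ny_\mu})^{1/\lambda}$, and apply Markov's inequality. For the lower bound we combine a second moment with concentration, as in \cite{frieze}. Fix $0<y<\sqrt{2r}$ and let $N=\#\{\mu:y_\mu(r)\ge y\}$. Then $\E N=M^{1-y^2/(2r)+o(1)}$. For $\mu\ne\nu$ we have $\mathbb P(y_\mu+y_\nu\ge2y)\le M^{-y^2/r+o(1)}$, so the Paley--Zygmund inequality gives $\mathbb P(N\ge\E N/2)\ge e^{-o(n)}$. The $\lceil\E N/2\rceil$-th largest $y_\mu(r)$ is an $O(n^{-1/2})$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration it is therefore at least $y-o(1)$ whp. The left side of (ii) is then at least $1-y^2/(2r)+y-o(1)$, even after deletions. The supremum over $y$ is $f(r)$.

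In (iii), $r_0$ is bounded away from zero by (i), because $f\ge1$. Since $f(r_0)\ge\sqrt{2r_0}$, the count follows from Markov's inequality. The $\chi^2_2$ tail and a union bound give
\[
\max_\mu\Big[\frac{y_\mu(r_0)^2}{r_0}+\frac{(y_\mu(r)-y_\mu(r_0))^2}{r-r_0}\Big]\le2+o(1).
\]
For the classes in question the first term is at least $2-C\eta$, which proves the last claim.
\end{proof}

Since $\sum_\mu A_\mu(R)=R$, at most $R/\eta$ classes have $A_\mu(R)>\eta$. Deleting them and class $1$, Lemma \ref{lem:field}(ii) and \eqref{eq:e} give, as $\eta$ is arbitrary,
\begin{equation}\label{eq:low}
\hat f\ge f-o(1)\quad\text{on }[0,R].
\end{equation}
Consequently, whp, for all $\mu\ge2$ and $r_0\le R$,
\begin{equation}\label{eq:quiet}
y_\mu\le f-\eta\ \text{ on }[0,r_0]\quad\Longrightarrow\quad A_\mu(r_0)\le Re^{-\eta n/2}.
\end{equation}
Indeed, as long as $A_\mu\le\eta/2$, equations \eqref{eq:e} and \eqref{eq:low} give $\pi_\mu\le e^{-\eta n/2}$, so $A_\mu$ never reaches $\eta/2$.

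Let $\tau$ be the first $r$ with $\pi_1=1/n$, and $u=\max(0,-w)<1/2$. We claim that
\begin{equation}\label{eq:fw}
\hat f(r)=f_w(r)+o(1)\ \text{ on }[0,\tau\wedge R],\qquad f_w(r)=\max_{0\le r_0\le r}\big[f(r_0)+u(r-r_0)\big].
\end{equation}
As $f$ is concave, $f_w=f$ up to $r_c=1/(2u^2)$, and $f_w$ has slope $u$ afterwards. Before $\tau$, class $1$ contributes $o(1)$ to $\hat f$. For $w\ge0$ the claim now follows from \eqref{eq:e}, \eqref{eq:low} and Lemma \ref{lem:field}(ii).

Let $w<0$. By \eqref{eq:quiet}, the wrong classes that have not yet reached $f-\eta$ contribute at most $f+o(1)$. A wrong class that first reaches it at $r_0$ has
\[
e_\mu(r)\le f(r_0)+u(r-r_0)+C\sqrt\eta,
\]
and there are at most $M^{C\eta}$ such classes. Letting $\eta\to0$ proves the upper bound. The lower bound is \eqref{eq:low} up to $r_c$. After $r_c$ we use \eqref{eq:ito}. Before $\tau$ we have $\mm\cdot\bc=o(d)$ and $\|\mm\|^2\le(1+o(1))d$, so the drift of $\hat f$ is at least $\frac12-(w+\frac12)-o(1)=u-o(1)$. Its martingale part has quadratic variation $O(1/n)$. This proves \eqref{eq:fw}.

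Before $\tau$ we have $A_1\le R/n$, and hence $\frac1n\log\pi_1=(1+w)r-f_w(r)+o(1)$. The function $(1+w)r-f_w(r)$ is strictly increasing. Its zero is $g(w)$, as one checks on the three pieces $1+r/2$, $\sqrt{2r}$ and $1/(2u)+ur$ of $f_w$. Since $\pi_1\le1$, and $\frac1n\log\pi_1=o(1)$ at $\tau$, we get $\tau\to g(w)$ in probability.

As $\Lambda_\tau\ge-\log n$, the bound \eqref{eq:absorb} shows that $\pi_1\to1$ in probability at every fixed $r>g(w)$. At every $r<g(w)$ we have $\pi_1\to0$. Dominated convergence, using \eqref{eq:tail}, yields
\begin{equation}\label{eq:Theta}
\Theta\,d/n\to g(w)\quad\text{in }L^1 .
\end{equation}
With \eqref{eq:H} this gives the asymptotics of $\delta_\mu$.

\subsection{Total Variation}

We may assume that $w\ne0$ and, passing to a subsequence, that $n/\sqrt d\to\varrho\in[0,\infty]$. If $\varrho=\infty$, then $|\bc\cdot(\bz_S-S\bc)|/\sqrt d$ diverges in probability by \eqref{eq:Theta}. Under the target law it is tight, so the distance tends to $1$.

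Let $\varrho<\infty$, and put $s_1=C_0/\sqrt d$ with $C_0>8\varrho/\alpha$. By Girsanov's theorem and \eqref{eq:tail}, switching guidance off after $s_1$ changes the path law by a relative entropy
\[
\frac{w^2}2\,\E\int_{s_1}^S\|\bc-\mm\|^2\le Cd\,\E\int_{s_1}^S(1-\pi_1)\to0 .
\]
By Pinsker's inequality we may make this change. Put $\mathbf h=w\,g(w)(n/d)\,\bc$ and $\bU=\mathbf H_{s_1}-\mathbf h$, so that $\|\bU\|\le C$ deterministically. Primes will denote an independent copy with the same centroids.

We claim that $\bU\cdot\bU'\to0$ in probability. If $\varrho=0$, then $\E\|\bU\|\le Cn/\sqrt d\to0$. If $\varrho>0$, then $s_1$ corresponds to a bounded rescaled time $r_1$, and \eqref{eq:Theta} gives
\[
\Big\|\bU+\frac{wn}d\sum_{\mu\ge2}A_\mu(r_1)\bc^\mu\Big\|=o(1),\qquad \bU\cdot\bU'=w^2\varrho^2\sum_{\mu\ge2}A_\mu(r_1)A_\mu'(r_1)+o(1).
\]
The last sum has mean at most $r_1\max_{\mu\ge2}\E A_\mu(r_1)$. This tends to zero by \eqref{eq:quiet} with $\eta=1/2$, because $\max_\mu\mathbb P(\sup_{r\le r_1}y_\mu>1/2)\to0$. The claim follows.

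Now $\bz_S-S\bc-\mathbf h=\bB_{s_1}+\bU+\mathbf N$, with an independent $\mathbf N\sim\mathcal N(0,S_1I_d)$ and $S_1=S-s_1$. We compare this vector with $\bB_{s_1}+\mathbf N\sim\mathcal N(0,SI_d)$ by the second-moment computation of \cite{ingster}. The squared $L^2$ distance between their densities relative to the law of $\mathbf N$ is, writing $\bB$ for $\bB_{s_1}$,
\[
\E\Big[e^{\bB\cdot\bB'/S_1}\Big(e^{(\bU\cdot\bB'+\bB\cdot\bU'+\bU\cdot\bU')/S_1}-2e^{\bU\cdot\bB'/S_1}+1\Big)\Big].
\]
Given $\bU$, the variable $\bU\cdot\bB'$ is a centered Gaussian with variance at most $Cs_1$, and likewise for $\bB\cdot\bU'$. So the inner bracket tends to zero in probability and has bounded moments of every order. Also $\E e^{p\bB\cdot\bB'}=(1-p^2s_1^2)^{-d/2}=O(1)$ for every fixed $p$. The expectation therefore tends to zero, and $\bz_S$ is within $o(1)$ of $\mathcal N(S\bc+\mathbf h,SI_d)$ in total variation. The distance of this law from the target law $\mathcal N(S\bc,SI_d)$ is $2\Phi(\sigma\|\mathbf h\|/2)-1$. \qed

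\section{The Exponential Regime: Proof of Result \ref{res:exp}}

In this Appendix the constants $C,K,\gamma_i>0$ depend only on $\beta$, $\sigma$ and the schedule. The index $\nu$ runs over $2,\dots,M$, and $\ell_\mu=L_\mu/d$.

\subsection{The REM Along the Trajectory}

The derivative of $(\beta+\zeta)/\lambda$ is $(I-\beta)/\lambda^2$, and $I'=\lambda\zeta''>0$ unless $s=q=0$. So the minimizer in \eqref{eq:phi} is unique. On compact sets of $(s,q)$ it is bounded away from zero, and it is Lipschitz by the implicit function theorem. The envelope theorem shows that $\phi$ is $C^1$, and at the minimizer
\begin{equation}\label{eq:der}
\partial_q\phi=\frac\kappa2,\quad\partial_s\phi=-\frac{\kappa^2q+V}2,\quad\zeta'(\lambda)=\kappa q-\frac s2(\kappa^2q+V),\quad\phi-\zeta'(\lambda)=\frac{\beta-I(\lambda)}\lambda\ge0 .
\end{equation}

We have $\|\bc\|^2/d=1+o(1)$. Whp, $\max_\mu\|\bc^\mu\|\le K\sqrt d$ and $\|\bB_s-\bB_r\|\le K\sqrt d\,|s-r|^{1/3}$ for all $r,s$. The last bound is the law of large numbers for the squared H\"older norms of the coordinates. On this event $\|\bz_s-\bz_r\|\le C\sqrt d\,|s-r|^{1/3}$.

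Unbarred quantities $\phi_s,\lambda_s,\kappa_s,V_s$ are evaluated at $q_s=\|\bz_s\|^2/d$. It\^o's formula gives $q_s=\int_0^s(1+2\bz\cdot\bb/d)+o(1)$. Applying the ordinary chain rule to the integral, we get
\begin{equation}\label{eq:chain}
\phi_s-\phi_r=\int_r^s\Big[\frac{\kappa\,\bz\cdot\bb}d+\frac\kappa2-\frac{\kappa^2q+V}2\Big]+o(1).
\end{equation}
The coordinates of $\bar\bz_s-a_s\bc$ are i.i.d.\ continuous Gaussian processes independent of $\bc$. Hence $\bar\bz_s\cdot\bar\bz_r/d$ and $\bar\bz_s\cdot\bc/d$ converge uniformly to their means.

The REM lower bound holds at all points simultaneously, so it is unaffected by the dependence of $\bz$ on the centroids.

\begin{lemma}\label{lem:lower}
Uniformly over $s\le S$ and $\|\bz\|\le C\sqrt d$, we have $\frac1d\log\sum_\nu e^{L_\nu}\ge\phi(s,\|\bz\|^2/d)-o(1)$.
\end{lemma}

\begin{proof}
Fix $0<\varepsilon<\beta/2$. Whp both sides are Lipschitz in $(s,\bz/\sqrt d)$, so it suffices to treat a net of $e^{O(d)}$ points. At one such point let $\theta$ be the largest number in $(0,1]$ with $I(\theta)\le\beta-\varepsilon$. It is bounded away from zero.

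Under the law tilted by $e^{\theta L_\nu}$, the variable $\ell_\nu$ has mean $\zeta'(\theta)$ and variance $O(1/d)$. The number of $\nu$ with $|\ell_\nu-\zeta'(\theta)|\le\varepsilon/4$ is therefore binomial with mean at least $e^{d(\beta-I(\theta)-\varepsilon/2)}\ge e^{\varepsilon d/2}$. It falls below half its mean with probability at most $\exp(-e^{\varepsilon d/2}/8)$, which allows a union bound over the net.

The free energy is thus at least $\beta-I(\theta)+\zeta'(\theta)-\varepsilon$. If $\theta=1$, this equals $\beta+\zeta(1)-\varepsilon\ge\phi-\varepsilon$. Otherwise it equals $(\beta-\varepsilon+\zeta(\theta))/\theta\ge\phi-C\varepsilon$.
\end{proof}

\subsection{A Cavity Estimate}

The matching upper bound cannot hold uniformly in $\bz$, since $\bz$ may point at a centroid. We prove it along the trajectory, for the classes that have had little influence so far. The argument combines the cavity idea \cite{mpv} with a Girsanov change of measure, a tool used for disordered dynamics in \cite{bag}.

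Let $\mm^{(\nu)}_s$ be the posterior mean at $\bz_s$ with class $\nu$ deleted, so that $\mm=\pi_\nu\bc^\nu+(1-\pi_\nu)\mm^{(\nu)}$. For $\delta>0$ put
\[
T_\nu=S\wedge\inf\Big\{s:\int_0^s\pi_\nu\ge\delta\Big\},\qquad\bxi_\nu(s)=\bc^\nu-\kappa_s\bz_s,\qquad\Omega_\nu(s)=e^{d\lambda_s(\ell_\nu(s)-\phi_s)} .
\]
Call $\nu$ \emph{$h$-typical at $s$} if
\begin{equation}\label{eq:typ}
\big|\|\bxi_\nu(s)\|^2/d-V_s\big|\le h\quad\text{and}\quad|\bxi_\nu(s)\cdot\mathbf e|\le hd\ \text{ for all }\mathbf e\in\{\bc,\ \bz_r,\ \mm^{(\nu)}_r:\ r\le T_\nu\}.
\end{equation}
The times $r$ may be later than $s$.

\begin{lemma}\label{lem:cav}
There is $\gamma_1\in(0,1/4]$ with the following property. For each $h\in(0,1)$ there is $\delta\in(0,h]$ such that whp, for all $s\le S$,
\[
\sum_{\nu:\,T_\nu\ge s}\Omega_\nu(s)\le e^{hd},\qquad\sum_{\nu:\,T_\nu\ge s,\ \nu\text{ not $h$-typical at }s}\Omega_\nu(s)\le e^{-\gamma_1h^2d}.
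\]
\end{lemma}

\begin{proof}
Round $s$ and $r$ down to a grid of mesh $d^{-6}$. This changes $\bz$ by $O(d^{-3/2})$, each $L_\mu$ and $\log\Omega_\nu$ by $O(1/d)$, and each $\mm^{(\nu)}$ by $O(d^{-1/2})$. It therefore suffices to treat grid times, with $h/2$ in \eqref{eq:typ}.

For a continuous path $X$, let $Z^\nu[X]$ solve the integral form of \eqref{eq:sde} with class $\nu$ deleted and $X$ in place of $\bB$. This map does not involve $\bc^\nu$. On $[0,T_\nu]$ we have $\bz=Z^\nu[\bB^\nu]$, where
\[
\bB^\nu_s=\bB_s+\int_0^s\mathbf u^\nu,\qquad\mathbf u^\nu=-w\pi_\nu(\bc^\nu-\mm^{(\nu)})\mathbf 1_{[0,T_\nu]}.
\]
Fix a grid time $s$. Let $\Psi_\nu(X)$ be $\Omega_\nu(s)$ computed along $Z^\nu[X]$, multiplied by the indicator that this path and the centroids other than $\bc^\nu$ have norms at most $C\sqrt d$. Let $\Psi^*_\nu(X)$ include the further indicator that \eqref{eq:typ}, computed along $Z^\nu[X]$ with tolerance $h/2$ and all grid times $r\le S$, fails. For $X=\bB^\nu$ the first indicator equals one whp, for all $\nu$.

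First take $X=\bB$, and condition on $\bB$ and the other centroids. Then the path and all the test vectors are fixed, and $\bc^\nu$ is standard Gaussian. Since $\lambda\phi=\beta+\zeta(\lambda)$, its density multiplied by $\Omega_\nu(s)$ is $e^{-\beta d}$ times the density of $\mathcal N(\kappa_sZ^\nu_s,V_sI_d)$. Gaussian and $\chi^2$ tail bounds give, for a suitable $\gamma_1$,
\begin{equation}\label{eq:first}
\sum_\nu\E\Psi_\nu(\bB)\le e^{o(d)},\qquad\sum_\nu\E\Psi^*_\nu(\bB)\le e^{-4\gamma_1h^2d+o(d)}.
\end{equation}

Next condition on centroids of norm at most $K\sqrt d$. Then $\int\|\mathbf u^\nu\|^2\le C\delta d$. By Girsanov's theorem, $\bB^\nu$ is a Brownian motion under the density
\[
\mathcal D_\nu=\exp\Big(-\int\mathbf u^\nu\cdot\dd\bB-\frac12\int\|\mathbf u^\nu\|^2\Big).
\]
Thus $\mathcal D_\nu\Psi_\nu(\bB^\nu)$ and $\Psi_\nu(\bB)$ have the same conditional mean, and likewise for $\Psi^*_\nu$. Put $\varepsilon_0=\gamma_1h^2$. For small $\delta$ the exponential martingale inequality gives
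\[
\mathbb P(\mathcal D_\nu<e^{-\varepsilon_0d})\le e^{-\varepsilon_0^2d/(C\delta)}\le e^{-(\beta+1)d}.
\]
So whp $\mathcal D_\nu\ge e^{-\varepsilon_0d}$ for every $\nu$. By Markov's inequality and a union bound over the grid, whp $\sum_\nu\Psi_\nu(\bB^\nu)$ and $\sum_\nu\Psi^*_\nu(\bB^\nu)$ exceed the bounds \eqref{eq:first} by a factor of at most $e^{2\varepsilon_0d}$. Both claims follow.
\end{proof}

\subsection{Proof of Part (a)}

We choose small parameters in the order $\eta$, $h\le\eta^2$, $\delta$ (from Lemma \ref{lem:cav}), $\varepsilon$, and then let $d\to\infty$. All statements hold whp, and ``typical'' means $h$-typical. Let $T=\min_\nu T_\nu$. We show that $\bz$ follows $\bar\bz$ until $T$, and then that $T=S$.

\paragraph{Step 1: the drift before $T$.}
As $\lambda\le1$, we have $\sum\Omega_\nu^{1/\lambda}\le(\sum\Omega_\nu)^{1/\lambda}$ over any set of classes. By Lemmas \ref{lem:lower} and \ref{lem:cav}, on $[0,T]$ the atypical classes have total posterior weight $o(1)$, and
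\begin{equation}\label{eq:odds}
\frac1d\log\frac{1-\pi_1}{\pi_1}=G_s+O(h),\qquad G_s:=\phi_s-\ell_1(s).
\end{equation}
If $\nu$ is typical at $s$, then $\bxi_\nu(s)\cdot\bc^\nu/d=V_s+O(h)$. Hence
\begin{equation}\label{eq:react}
\bxi_\nu(s)\cdot\mm_r/d=V_s\,\pi_\nu(r)+O(h)\qquad(r,s\le T).
\end{equation}
Put $\bR=\sum_\nu\pi_\nu\bxi_\nu=\mm-\pi_1\bc-(1-\pi_1)\kappa\bz$, so that
\begin{equation}\label{eq:b}
\bb=\bc+w(1-\pi_1)(\bc-\kappa\bz)-w\bR .
\end{equation}
By \eqref{eq:typ} and \eqref{eq:react}, both $\bR_s\cdot\bc$ and $\bR_s\cdot\bz_s$ are $O(hd)$, and
\[
\bR_s\cdot\bR_r/d=V_s\sum_\nu\pi_\nu(s)\pi_\nu(r)+O(h).
\]
Integrate over $r$ and $s$, using $\sum_\nu(\int_0^T\pi_\nu)^2\le\delta S$. This gives $\|\int_0^sw\bR\|^2\le Chd$ for $s\le T$.

Let $D_s=\sup_{r\le s}\|\bz_r-\bar\bz_r\|/\sqrt d$. Then $|\kappa_s-\bar\kappa_s|+|G_s-\bar G_s|\le CD_s+o(1)$, and Gronwall's lemma gives
\begin{equation}\label{eq:gron}
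D_s\le C\sqrt h+C\int_0^s|1-\pi_1-\chi|\qquad(s\le T).
\end{equation}
Also, by \eqref{eq:chain} and \eqref{eq:b}, with $E=\|\bc-\kappa\bz\|^2/d$,
\begin{equation}\label{eq:gap}
G_s-G_r=-\int_r^s\Big[\big(\tfrac12+w(1-\pi_1)\big)E+\tfrac12(1-\lambda)V\Big]+O(h)\qquad(r\le s\le T).
\end{equation}

\paragraph{Step 2: crossing the speciation time.}
All times in this step are at most $T$. Up to $s_*-\eta$ we have $\bar G\ge g_\eta$ for some $g_\eta>0$. Take $h$ small in terms of $g_\eta$. As long as $G\ge g_\eta/2$, \eqref{eq:odds} gives $\pi_1=o(1)$, then \eqref{eq:gron} gives $D\le C\sqrt h$, and so $G\ge3g_\eta/4$. By continuity these bounds hold up to $s_*-\eta$. This covers all times if $s_*=\infty$.

Suppose $s_*\le S$. The function $\bar E=(1-\bar\kappa a)^2+\bar\kappa^2v$ is continuous and positive on $[0,S]$. By \eqref{eq:stable} and \eqref{eq:gron} there is $\eta_0>0$, independent of $\eta$ and $h$, such that $1+2w\ge\gamma$ and $E\ge\frac12\min\bar E$ on $[s_*-\eta,s_*+\eta_0]$. On this interval the integrand in \eqref{eq:gap} is at least a constant $\gamma_2$, whatever the value of $\pi_1$.

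Since $G_{s_*-\eta}\le C\eta$, we get $G\le-\eta$ at a time $s_*+C\eta$. Afterwards, as long as $G\le-\eta/2$, we have $\pi_1=1-o(1)$, and \eqref{eq:gap} lets $G$ increase by at most $O(h)$. So $G\le-\eta/2$ persists. In all cases, by \eqref{eq:gron},
\begin{equation}\label{eq:close}
D_T\le C\eta,\qquad \pi_1=1-o(1)\ \text{ on }(T',T],\qquad T':=T\wedge(s_*+C\eta).
\end{equation}

\paragraph{Step 3: a wrong class can lead only within one short window.}
Let $\varepsilon<\min(\beta,\gamma_1h^2)$. Call $\nu$ \emph{high} at $s$ if $\ell_\nu(s)\ge\phi_s-\varepsilon$, and let $\tau_\nu$ be its first high time in $[0,S]$, or $\infty$ if there is none. No class is high at $s=0$. By Lemma \ref{lem:lower}, a class that is not high has $\pi_\nu\le e^{-\varepsilon d/2}$. By Lemma \ref{lem:cav}, a class that is high at $s\le T$ is typical at $s$.

Let $\nu$ be high at $s\le T'$. Typicality and \eqref{eq:der} give $\ell_\nu=\zeta'(\lambda_s)+O(h)$, and then $I(1)\ge I(\lambda_s)\ge\beta-Ch$. By \eqref{eq:close}, $\bar I(1)\ge\beta-C\eta$ at $s$. By compactness, the distance from $s$ to $\mathcal C$ tends to zero with $\eta$. If $\mathcal C$ is empty, no such $s$ exists for small $\eta$.

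Suppose that $\nu$ is high at two times $r<s\le T'$. Typicality at both times gives
\[
\|\kappa_s\bz_s-\kappa_r\bz_r\|^2=(\bxi_\nu(r)-\bxi_\nu(s))\cdot(\kappa_s\bz_s-\kappa_r\bz_r)=O(hd).
\]
On the other hand, each coordinate of $\bar\bz_s$ has conditional variance at least $(s-r)/C$ given the past at time $r$. Hence $\|\bar\kappa_s\bar\bz_s-\bar\kappa_r\bar\bz_r\|^2/d\ge(s-r)/C-o(1)$. Comparing the two through \eqref{eq:close} gives $s-r\le C\eta$.

Thus all high times of $\nu$ up to $T'$ lie in $J_\nu=[\tau_\nu,(\tau_\nu+C\eta)\wedge T']$. For small $\eta$, the inequality in \eqref{eq:stable} holds throughout $J_\nu$.

\paragraph{Step 4: the lead is lost quickly.}
Let $\tau=\tau_\nu\le T'$ and $N_s=\bc^\nu\cdot(\bB_s-\bB_\tau)/d$. Then
\[
\ell_\nu(s)-\ell_\nu(\tau)=N_s+\int_\tau^s\Big[\frac{\bc^\nu\cdot\bb_r}d-\frac{\|\bc^\nu\|^2}{2d}\Big]\dd r,\qquad\frac{\|\bc^\nu\|^2}d=\kappa_\tau^2q_\tau+V_\tau+O(h).
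\]
Subtract \eqref{eq:chain}. On $J_\nu$ the quantities $\bz/\sqrt d,q,\lambda,\kappa,V$ vary by $O(\eta^{1/3})$. By \eqref{eq:typ} and \eqref{eq:react}, the difference of the integrands is
\[
\frac{\bxi_\nu(\tau)\cdot\bb_r}d-\frac{\kappa_\tau}2+O(\eta^{1/3})=-V_\tau\Big(\frac{\bar\lambda_r}2+w(r)\pi_\nu(r)\Big)+O(\eta^{1/3})\le-\gamma_3 .
\]
The last step uses $\bar\lambda+2w\pi_\nu\ge\min(\bar\lambda,\bar\lambda+2w)$ and stability. The constant $\gamma_3$ does not depend on $\eta,h,\delta,\varepsilon$. Since $\ell_\nu(\tau)=\phi_\tau-\varepsilon$,
\begin{equation}\label{eq:high}
\nu\text{ is high at }s\in J_\nu\quad\Longrightarrow\quad N_s\ge\gamma_3(s-\tau)-o(1).
\end{equation}

To control $N$ we count the classes that ever become high. Apply Lemma \ref{lem:cav} a second time, with $\varepsilon$ in place of $h$. Since $\int_0^{\tau_\nu}\pi_\nu\le Se^{-\varepsilon d/2}$, each class with $\tau_\nu\le S$ appears in the first sum of that Lemma at the last grid time before $\tau_\nu$. It contributes at least $e^{-\varepsilon d}/2$ there. So there are at most $Cd^6e^{2\varepsilon d}\le e^{3\varepsilon d}$ such classes.

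Order them by $\tau_\nu$, breaking ties by index, and include the centroids in $\mathcal F_0$. The $k$-th of these times is a stopping time, and the $k$-th class is known at that time. Its process $N$ is then a Brownian motion with variance at most $K^2/d$ per unit time. Therefore
\[
\mathbb P\Big(\sup_{s\ge\tau}\big[N_s-\tfrac{\gamma_3}2(s-\tau)\big]\ge\frac{4K^2\varepsilon}{\gamma_3}\Big)\le e^{-4\varepsilon d}.
\]
A union bound over $k\le e^{3\varepsilon d}$ and \eqref{eq:high} show that every high time $s\le T'$ of every class satisfies $s-\tau_\nu\le C\varepsilon$.

Together with \eqref{eq:close}, this gives $\int_0^T\pi_\nu\le C\varepsilon+o(1)<\delta$ for all $\nu$, once $\varepsilon$ is small. Hence $T=S$ and $D_S\le C\eta$. Since $\eta$ is arbitrary, $D_S\to0$ in probability.

Finally, when the centroids have norm at most $K\sqrt d$, we have $D_S\le C(1+\sup_s\|\bB_s\|/\sqrt d)$. So $D_S^2$ is uniformly integrable on this event, and its conditional mean given the centroids tends to zero in probability. This proves the Wasserstein statement, and with it the limits of $\delta_\mu$ and $\delta_{\sigma^2}$. \qed

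\subsection{Proof of Part (b)}

Let $J$ be a compact interval as in the hypothesis, so that $\min_J\bar G>0$. The process $\bar\bz$ is independent of the wrong centroids. The computation leading to \eqref{eq:first}, with no change of measure, therefore gives both bounds of Lemma \ref{lem:cav} along $\bar\bz$. Here the sums run over all $\nu$ and the test vectors are $\bc$ and $\bar\bz_s$.

Fix a small $h$, take $\varepsilon=\gamma_1h^2/(4K)$, and consider the event $D_S\le\varepsilon$. Passing from $\bar\bz$ to $\bz$ changes each $\ell_\mu$ by at most $K\varepsilon$. Using Lemma \ref{lem:lower}, on $J$ we still have $F/d=\bar\phi+O(h)$, while class $1$ and the atypical classes have total weight $o(1)$. Hence $\mm=\bar\kappa\bar\bz+\bR$, where $\bR\cdot\bc$ and $\bR\cdot\bar\bz$ are $O(hd)$. By Jensen's inequality, $\|\bR\|^2/d\le\bar V+O(h)$.

By \eqref{eq:ito}, the increment of $F/d$ over $J$ is
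\[
\int_J\Big[(1+w)\bar\kappa a-(w+\tfrac12)\big(\bar\kappa^2\bar q+\|\bR\|^2/d\big)\Big]+O(h).
\]
By \eqref{eq:ode} and \eqref{eq:der}, $\bar\phi'=(1+w)\bar\kappa a-(w+\frac12)\bar\kappa^2\bar q-\frac12(1-\bar\lambda)\bar V$. Equating the two increments gives
\[
\int_J(1-\bar\lambda)\bar V=\int_J(1+2w)\frac{\|\bR\|^2}d+O(h)\le\int_J\max(0,1+2w)\,\bar V+O(h).
\]
But $\max(0,1+2w)<1-\bar\lambda$ on $J$, so this is impossible for small $h$. Hence $\mathbb P(D_S\le\varepsilon)\to0$. \qed

\section{The Mean-Field Equations: Proofs of Results \ref{res:pos} and \ref{res:sign}}

We drop the bars and write $\ell=a-s/2$. For $\theta\in(0,1]$ put $k=1/(s+1/\theta)$ and $p=s+1/\theta-a$. Expanding both sides verifies
\begin{equation}\label{eq:id}
2\theta\big(\ell-\zeta'(\theta)\big)=k\big[s+2p-(p^2+v)(\theta+k)\big].
\end{equation}
Since $1/\kappa=s+1/\lambda$, equation \eqref{eq:ode} also reads
\begin{equation}\label{eq:exc}
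(a-s)'=w\chi\kappa\,\big(1/\lambda-(a-s)\big),\qquad(v-s)'=-2w\chi\kappa v .
\end{equation}

\subsection{Non-negative Schedules}

If $w\ge0$, then $\lambda+2w\ge\min\lambda>0$, so the schedule is stable. If $w\chi$ is not almost everywhere zero, \eqref{eq:exc} gives $a_S>S>v_S$. With Result \ref{res:exp}(a), this proves Result \ref{res:sign}(a).

\subsection{Constant Guidance}

Let $w$ be any constant, and write $Y=1+s=e^\rho$. As long as $\lambda=1$ and $s\le s_*$, the solution of \eqref{eq:ode} is
\[
a=Y-Y^{-w},\qquad v=YQ,\qquad Q=\int_0^\rho e^{-(1+2w)r}\dd r .
\]
With $\theta=1$ we have $p=Y^{-w}$ and $p^2+v=Y(1-2wQ)$. Direct substitution and \eqref{eq:id} give
\begin{align}
\beta-G&=\ell-\zeta(1)=\rho/2+wQ,\label{eq:J}\\
\beta-G-I(1)&=\ell-\zeta'(1)=\frac wY\Big[(1+e^\rho)Q-2\int_0^{\rho/2}e^{-2wr}\dd r\Big].\label{eq:sgn}
\end{align}
The bracket is positive for $\rho>0$, because $(1+e^\rho)e^{-r}\ge2$ when $r\le\rho/2$.

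Let $w<0$ and $s_*\le S$. If $\lambda=1$ on $[0,s_*]$, then \eqref{eq:sgn} gives $I(1)>\beta$ at $s_*$, a contradiction. By continuity $\lambda<1$ on an interval before $s_*$. This proves Result \ref{res:sign}(b).

Let $w>0$. Then \eqref{eq:sgn} gives $I(1)<\beta-G\le\beta$, so $I(1)$ cannot reach $\beta$ up to $s_*$ and the process does not condense. By \eqref{eq:J}, the equation $G=0$ is \eqref{eq:Y}. The differences $a-s$ and $v-s$ are constant after $s_*$, so Result \ref{res:exp}(a) gives the limits in Result \ref{res:pos}.

For monotonicity, put $x=w\rho$ and rewrite \eqref{eq:Y} as
\[
\rho+\int_0^{2x}e^{-r-\rho r/(2x)}\dd r=2\beta .
\]
The left side is strictly increasing in $x$. It is also strictly increasing in $\rho$, since its $\rho$-derivative exceeds $1-\int_0^{2x}e^{-r}\dd r>0$. Along this curve, therefore, $\rho$ decreases and $w=x/\rho$ increases as $x$ increases. So $w\log Y_*$ is strictly increasing in $w$, and so is $w\log\min(Y_*,1+S)$. This completes the proof of Result \ref{res:pos}.

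\subsection{Stability Down to $-1/4$}

Let $-1/4\le w\le0$. By continuity of $\lambda$, it suffices to show that $\lambda>1/2$ on $[0,s_*\wedge S]$. Suppose that $\lambda$ first equals $1/2$ at a time $s_1\le s_*\wedge S$. Then $s_1>0$, and $1/(s+2)\le\kappa\le1/(s+1)$ on $[0,s_1]$.

By \eqref{eq:exc}, $a\le s$. Taking $\theta=1/2$, we get $p=s+2-a\ge2$. Put $N=p^2+v-2(s+2)$. Then $N_0=0$ and
\[
N'=-1-2w\big[p(1-\kappa a)+\kappa v\big].
\]
The bracket is non-negative, because $\kappa a<1$. It equals
\[
\kappa N+2-(p-2)\big(\kappa(s+2)-1\big)\le\kappa N+2 .
\]
Thus $N'\le\kappa N/2$, and $N\le0$ on $[0,s_1]$. At $s_1$ we have $\phi=\zeta'(1/2)$ by \eqref{eq:der}, so \eqref{eq:id} gives
\[
-G_{s_1}=k\big[2(p-2)-N(\tfrac12+k)\big].
\]
The right side is strictly positive. Indeed, $p=2$ forces $w=0$ almost everywhere on $[0,s_1]$, and then $N=-s_1<0$. So $G_{s_1}<0$, which contradicts $s_1\le s_*$. This proves Result \ref{res:sign}(c).

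\subsection{Instability Below $-1/4$}

Let $w=-u$ be constant with $u>1/4$, and choose $\lambda_0$ with $\max(0,1-2u)<\lambda_0<\min(1,2u)$. Run \eqref{eq:ode} with $\chi=1$ on $[0,\infty)$. The inequality $\frac12(V-1-\log V)\le I(\lambda)\le\beta$ bounds $\lambda s$, so $\lambda$ reaches $\lambda_0$ at a finite first time $s_1$.

On $[0,s_1]$ we have $v\ge\underline v$, where
\[
\underline v'=1+\frac{2u\,\underline v}{s+1/\lambda_0},\qquad\underline v_0=0 .
\]
As $s\to\infty$, the ratio $\underline v/s$ tends to $1/(1-2u)$ if $u<1/2$, and to infinity otherwise. So there is $s_0$, independent of $\beta$, such that $\lambda_0\underline v>s+1/\lambda_0$ for $s\ge s_0$. Use \eqref{eq:der}, then \eqref{eq:id} with $\theta=\lambda$, and $\lambda p^2-2p\ge-1/\lambda$. On $[s_0,s_1]$ we obtain
\[
2\lambda G\ge2\lambda\big(\zeta'(\lambda)-\ell\big)\ge\kappa\,(\lambda v-s-1/\lambda)>0 .
\]
On $[0,s_0]$ the functions $a,v$ are bounded uniformly in $\beta$, so $\lambda=1$ and $G>0$ there when $\beta$ is large. Hence $G>0$ on $[0,s_1]$. If $\sigma^{-2}>s_1$, then $\lambda<\min(1,2u)$ on an interval around $s_1$ that precedes $s_*$. This proves Result \ref{res:sign}(d). \qed

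\end{document}
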